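# Round Complexity of Distributed Stochastic Optimization under Higher-Order Smoothness, with and without Statistical Similarity

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how many communication rounds $m=N^a$ machines need in order to solve a convex stochastic problem to the accuracy $N^{-1/2}$ allowed by their $N$ samples. The dimension $d$ is fixed, messages are short, and strong convexity is not assumed. For losses with Lipschitz Hessians, Sokolov et al. obtained $\widetilde O(N^{1/7})$ rounds with $N^{4/7}$ workers. We show that the optimal number of rounds does not grow with $N$. For $1/2\le a\le1$ it equals
$$d\,\ln\frac{6a}{4a+1}+O(\log d),$$
and the lower bound holds for arbitrary protocols. We find the exact leading constant for every order of smoothness. We also treat arbitrary splits of the data, for which the threshold $m=\sqrt N$ acts in the opposite direction: no bounded number of rounds suffices if $a<1/2$, while $\Theta(d)$ rounds are necessary and sufficient if $a>1/2$.

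## 1. Introduction

We study the problem
$$\min_{x\in X}\{F(x):=\mathbb E_\xi f(x,\xi)\},\tag{1}$$
where $X$ is the unit ball of $\mathbb R^d$. Let $x^*$ be a solution and $F^*=F(x^*)$. Each of $m$ machines holds $n=N/m$ losses, and $f_k$ is the average loss of machine $k$. Machine 1 is the server and the others are workers. In one round the server sends any information to the workers, and each worker returns one message. Local computation is unrestricted. The target accuracy is $\varepsilon=N^{-1/2}$.

Fix an integer $s\ge2$. We assume that every loss is convex and $1$-Lipschitz on $\mathbb R^d$ and that its derivative of order $s-1$ is $L$-Lipschitz. The case $s=3$ is the class of Sokolov et al. [1], after rescaling. As in their bounds, $d$ and $L>0$ are held fixed while $N\to\infty$. We assume $\log m/\log N\to a\in(0,1]$.

**Two splits.** Under the *IID split*, all $N$ samples are independent copies of $\xi$. This is the source of statistical similarity. Under an *arbitrary split*, the $f_k$ are any functions of the class, and the objective is the finite sum $F=\frac1m\sum_kf_k$. The heterogeneous split in the experiments of [1] is an example.

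Let $T^*$ be the least $T$ for which $T$-round protocols with $N^{o(1)}$-bit worker messages achieve worst-case expected error at most $N^{-1/2+o(1)}$. If there is no such $T$, put $T^*=\infty$.

**Main results.** For $0<q<1$ put $U=(1-q)/s$ and
$$c_s(q)=\int_0^U\frac{du}{q+2U+(s-2)u},\qquad \bar c_s(q)=\int_0^U\frac{du}{q+U+(s-1)u}.$$
For $q\ge1$ both constants are zero. For $q<1$ we have $c_s\le\bar c_s\le2c_s$ and
$$c_2(q)=\frac{1-q}2,\qquad c_s(q)=\frac1{s-2}\ln\frac{s}{2+(s-2)q}\quad(s\ge3).$$
Below $d>s$, and the constant in $O(\log d)$ depends only on $s$ and $a$.

**Theorem 1 (IID split).** *With $q=1/(2a)$,*
$$c_s(q)(d-s)\le T^*\le c_s(q)\,d+O(\log d).$$

**Theorem 2 (arbitrary split).** *If $a<1/2$, then $T^*=\infty$. If $a>1/2$, then with $q=1-1/(2a)$,*
$$c_s(q)(d-s)\le T^*\le\bar c_s(q)\,d+O(\log d).$$

The protocols behind the upper bounds use $O(\log^3N)$-bit messages and have expected error at most $8/\sqrt N$ for large $N$. The lower bounds are polynomial: for some $\alpha>0$, the error is at least $m^\alpha/\sqrt N$ even with $m^\alpha$-bit messages.

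*Table 1. Rounds for Lipschitz Hessians and the IID split, with $m=N^a$ and $a\ge1/2$.*

| Method | Rounds |
|---|---|
| Accelerated cubic Newton [2] | $\widetilde O(\max\{N^{1/6},m^{1/4}\})$ |
| Distributed AINE [1] | $\widetilde O(\max\{N^{1/7},m^{1/4}\})$ |
| Accelerated distributed SVRG [3] | $\widetilde O((m/n)^{1/4})$ |
| Center of gravity [4] | $O(d\log N)$ |
| This work, upper and lower bound | $d\ln\frac{6a}{4a+1}+O(\log d)$ |

For $s=3$ and the choice $m=N^{4/7}$ of [1], the leading term is $d\ln\frac{24}{23}\approx0.043\,d$. With an arbitrary split it lies between $0.34\,d$ and $0.44\,d$. With one sample per worker and the IID split it is $d\ln\frac65$.

### 1.1. Related works

**Distributed optimization under similarity.** Agafonov et al. [2] posed the trade-off between rounds and workers that is studied in [1]. Lee et al. [3] showed that variance reduction needs few rounds when $m\le n$. The multi-round lower bounds in [3, 5] restrict the operations of the algorithm, and those in [6] use a stochastic oracle model. All of them need large dimension.

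**Fixed dimension.** Salehkaleybar et al. [7] found the one-round error with short messages for smooth losses and strongly convex $F$. Sharifnassab et al. [8] did so for nonconvex Lipschitz losses. We borrow their idea of letting each worker describe its data on a random cell. Nemirovski [9] studied $K$ parallel queries to an exact oracle and conjectured that order $d\log(1/\varepsilon)/\log K$ rounds are needed over the cube.

**Tools.** Subtracting a tangent plane is the device of SVRG [10]. Lemma 1 is a version of Dudley's approximation theorem [11] with bounded overlap, in the spirit of the Macbeath-region covers of [12]. We derive it from the entropic construction of Bubeck and Eldan [13]. The lower bound combines biased coins hidden among fair ones [8, 14], pointer chasing [15], and a cut-and-paste argument [16].

### 1.2. Our contribution

**A protocol for degenerate objectives.** Without strong convexity, the sublevel sets of $F$ can be very anisotropic, and their shape can be decided by losses that few workers hold. We cut the losses into layers by height and encode each layer in two ways. One encoding uses smoothness and the other uses convexity. A potential argument over the axes of the sublevel set shows that together they give the constant $c_s$.

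**A matching lower bound.** In the hard instance, only about $m^{q+2U+(s-2)u}$ workers have information about $F$ at length scale $m^{-u}$. A round cannot divide the volume of the search region by much more than this number. This explains the integral defining $c_s$.

The results are asymptotic. Our proofs need $N$ at least exponential in $d$, and we make no claim of computational efficiency.

## 2. Distributed Localization by Layered Reports

We treat both splits together. For the IID split put $\bar n=n$. For an arbitrary split put $\bar n=1$, let $\xi$ be a uniformly random machine, and set $f(\cdot,\xi)=f_\xi$. With $\bar N=m\bar n$, in both cases $q=\lim\log_m(\bar N\varepsilon)$. We assume $q>0$.

Put $\Lambda=\ln N$ and take $N$ large. The letter $C$ denotes constants depending only on $d,s,L,a$. "With high probability" means with probability at least $1-N^{-C'}$ for any prescribed $C'$.

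For a convex body $E$, let $|E|$ be its volume and $r_i(E)$ the largest radius of an $i$-dimensional ball in $(E-E)/2$. Put $V_h(E)=\prod_i\max\{1,r_i(E)/h\}$. Write $E\asymp E'$ if each body contains a translate of $1/C$ times the other. By John's theorem, $E$ lies in a box with sides at most $Cr_i(E)$ and volume at most $C|E|$. Hence
$$|E\cap Q|\le C|E|/V_h(E)\quad\text{if }\operatorname{diam}Q\le Ch.\tag2$$

Let $S(\delta)=\{x\in X:F(x)\le F^*+\delta\}$. By convexity,
$$x^*+\tfrac{\delta'}{\delta}(S(\delta)-x^*)\subset S(\delta')\subset S(\delta)\qquad(\delta'\le\delta).\tag3$$
A *grid simplex* is a nondegenerate simplex with vertices in $X\cap N^{-1}\mathbb Z^d$. There are polynomially many in $N$. For $\varepsilon/(2\Lambda)\le\delta\le2$, the set $S(\delta)$ contains a ball of radius $\delta/2\gg1/N$. So there is a grid simplex $E_\delta\asymp S(\delta)$ with $E_\delta+(S(\delta)-S(\delta))/C\subset S(\delta)$, where the constants depend only on $d$. It is used only in the analysis.

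The state of the method is a number $\delta$ and a rectangular box $K=c+W[-1,1]^d$. The state is *valid* if
$$S(\delta)\subset K,\qquad c+C_0^{-1}W[-1,1]^d\subset S(16\delta),$$
where $C_0\ge\sqrt d$ is fixed in Lemma 3. The initial state $\delta=2$, $K=[-1,1]^d$ is valid. For a valid state $K\asymp S(\delta)$. Define
$$g(x,\xi)=f(x,\xi)-f(c,\xi)-\langle\nabla f(c,\xi),x-c\rangle,\qquad G=\mathbb E_\xi g.$$
Each $g$ is convex, nonnegative, and at most $4$ on $X$. The inner box bounds $\nabla F(c)$, so
$$|\langle\nabla F(c),x-c\rangle|\le C\delta,\qquad|G(x)-(F(x)-F^*)|\le C\delta\qquad(x\in K).\tag4$$
A *target* is a number $\delta'=2^{-j}\delta\ge\varepsilon/(2\Lambda)$. By (3),
$$E_{\delta'}+\tfrac{\delta'}{C\delta}(K-K)\subset S(\delta').\tag5$$

### 2.1. Reports of the workers

**Lemma 1.** *Let $\phi$ be convex and $1$-Lipschitz on $\mathbb R^d$, and let $0<r<1/2$. The cube $[-1,1]^d$ can be partitioned into at most $Cr^{-d}$ pieces of diameter at most $r$. Each piece is described by $C\ln(1/r)$ bits, and on it $\phi$ is within $Cr^2\ln(1/r)$ of an affine function.*

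*Proof.* Put $\psi=(\phi+\|\cdot\|^2/2)/r^2$ and $Z(p)=\ln\int e^{\langle p,y\rangle-\psi(y)}dy$. Let $\Psi=Z^*$ be the convex conjugate. Strong convexity gives $Z\le\psi^*+C$. Jensen's inequality on balls of radius $r^2$ gives $Z\ge\psi^*-C\ln(1/r)$. Thus $|\Psi-\psi|\le C\ln(1/r)$. By convexity, $\|\nabla\Psi\|\le Cr^{-2}$ on $[-2,2]^d$.

A centered log-concave variable satisfies $\mathbb EY^3\le2(\mathbb EY^2)^{3/2}$ [13, Lemma 2]. Hence $Z$ is self-concordant, and so is its conjugate [17]. In particular, on the Dikin ellipsoid $\{y':\langle\nabla^2\Psi(y)(y'-y),y'-y\rangle\le\rho^2\}$ of radius $\rho<1$, the Hessian of $\Psi$ changes by a factor of at most $(1-\rho)^{-2}$. The Brascamp–Lieb variance inequality gives $\nabla^2Z\preceq r^2I$, so $\nabla^2\Psi\succeq r^{-2}I$.

Choose a maximal disjoint family of Dikin ellipsoids of radius $1/100$ centered in the cube. By Cauchy–Schwarz, its size is at most
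$$C\int_{[-2,2]^d}\sqrt{\det\nabla^2\Psi}\le C\,|\nabla\Psi([-2,2]^d)|^{1/2}\le Cr^{-d}.$$
The concentric ellipsoids of radius $1/20$ cover the cube. Their semi-axes are at least $r^2/C$ by the gradient bound. We can therefore enlarge them, within radius $1/10$, to ellipsoids with $C\ln(1/r)$-bit descriptions.

Intersecting ellipsoids have comparable shapes, so by packing each meets at most $C$ others. Order them and remove from each the earlier ones. On each ellipsoid $\Psi$ is within $1$ of an affine function. The claim for $\phi=r^2\psi-\|\cdot\|^2/2$ follows. ∎

For a target $\delta'$ set
$$\tau=\frac{\delta'}{\delta\Lambda^3},\qquad\nu=\max\{1,\lfloor\tau^3\bar n\rfloor\},\qquad\eta_0=\tau^2\bar n\delta.$$
The *layers* are the $O(\Lambda)$ numbers $\eta=2^j\eta_0\le4$ with $j\ge0$. For each layer put $\lambda_\eta(t)=\min\{(t-\eta)_+,\eta\}$, $h=\tau\eta^{1/s}$, $r=\sqrt\tau/\Lambda$, and
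$$Q_1(E)=\frac{V_h(K)}{V_h(E)},\qquad Q_2(E)=\frac{r^{-d}}{V_r(W^{-1}E)},\qquad H_\eta=\frac{\tau^5\bar N\delta}{\eta}.$$
A worker uses $\nu$ of its samples, with functions $g_1,\dots,g_\nu$ and sum $\sigma=\sum_ig_i$. Write $\operatorname{avg}_E$ for the average over $E$.

**Lemma 2.** *For each target and layer, a worker can produce random functions $\omega_1,\omega_2\ge0$ on $K$, each described by $C\Lambda$ bits, such that for $j=1,2$:*

*(a) $\mathbb E\omega_j(x)\ge\mathbb E\lambda_\eta(\max_ig_i(x))$ for $x\in K$;*

*(b) $\mathbb E\omega_j(x)\le\mathbb E\lambda_\eta(\sigma(x))+C\nu\tau\delta$ for $x\in E_{\delta'}$;*

*(c) $\operatorname{avg}_E\omega_j\le C\eta Q_j(E)$ for every convex body $E\subset K$.*

*Proof.* **First report.** Cut $K$ into $J\le CV_h(K)$ congruent boxes with sides at most $h$, and choose one box $Q$ uniformly. Call sample $i$ *heavy* if $\max_Qg_i\ge\eta$. A shifted and rounded Taylor polynomial $P_i$ of degree $s-1$ satisfies $g_i\le P_i\le g_i+Ch^s$ on $Q$. Send
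$$\omega_1=J\,\mathbf 1_Q\,\lambda_\eta\Big(\sum_{i\text{ heavy}}P_i\Big).$$
The coefficients need $C\Lambda$ bits, since the derivatives of $f$ of orders $1,\dots,s-1$ are bounded by interpolation between the two assumptions. Property (a) is immediate, and (c) follows from (2).

For (b), let $Q$ be the box containing $x\in E_{\delta'}$, and put $Q'=x+\tau(Q-x)$. By (5), $Q'\subset S(\delta')$. Equivalence of norms for polynomials on each ray from $x$ gives $\max_Q|P_i|\le C\tau^{1-s}\max_{Q'}|P_i|$. Since $h^s=\tau^s\eta$, a heavy sample has $\max_{Q'}g_i\ge\tau^{s-1}\eta/C$.

This maximum is attained at a vertex of $Q'$, so its mean is at most $C\delta$ by (4). A sample is therefore heavy with probability at most $C\delta/(\tau^{s-1}\eta)$. The total bias is at most $Ch^s\nu\delta/(\tau^{s-1}\eta)=C\nu\tau\delta$.

**Second report.** Use the coordinates $y=W^{-1}(x-c)$. Draw $\ell$ uniformly from $[\eta,2\eta]$ and form the convex set
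$$D=\{y:\sigma(y+z)\le\ell\text{ whenever }\|z\|_\infty\le\tau\}.$$
Apply Lemma 1 to $\phi=\operatorname{dist}(\cdot,D)$, with $\phi\equiv1$ if $D$ is empty. Choose one of the $J$ pieces uniformly. On this piece $Q$, some affine function $l$ is within $\tau/3$ of $\phi$, even after rounding. Send
$$\omega_2=\eta J\,\mathbf 1\{y\in Q,\ l(y)>\tau/2\}.$$
Again (c) follows from (2). If $\sigma(y)>\ell$ then $\phi(y)\ge\tau$, and if $y\in D$ then $\phi(y)=0$. So, given the samples, the mean of $\omega_2(y)$ lies between $\lambda_\eta(\sigma(y))$ and $\lambda_\eta(\max_{\|z\|_\infty\le\tau}\sigma(y+z))$. This proves (a).

For (b), put $t=C_0\tau$ and $y'=y/(1-t)$. Convexity gives $g(y+z)\le g(y')+t\,g(z/t)$, and $z/t$ lies in the inner box. Bounding $g$ there by its values at the vertices, we get
$$\mathbb E\big[\max_z\sigma(y+z)-\sigma(y)\big]\le\nu\,(G(y')-G(y)+C\tau\delta).$$
By (5), the step from $y$ to $y'$ can be prolonged $\delta'/(C\tau\delta)$ times within $S(\delta')$. It thus increases $F$ by at most $C\tau\delta$. By (4) the same holds for $G$. ∎

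### 2.2. The step of the server

Put $\bar T=\lceil(d+11)/(aq)\rceil+1$. Under the IID split, each round activates $\lfloor m/(2\bar T)\rfloor$ workers that have not spoken before. Under an arbitrary split, all machines are active in every round.

An active machine sends both reports for every target and layer, together with $\nabla f_k(c)$ to precision $1/N$. This takes $O(\Lambda^3)$ bits. Let $\hat g$ be the averaged gradient and $\zeta=\|\hat g-\nabla F(c)\|$. With high probability $\zeta\le C\sqrt\Lambda\,\varepsilon$.

Fix a target. A grid simplex $E\subset K$ is *admissible* if $\min\{Q_1(E),Q_2(E)\}\le H_\eta$ for every layer. For such $E$ the server computes
$$\hat A(E)=\operatorname{avg}_E\langle\hat g,x-c\rangle+Y_0(E)+\sum_\eta Y_\eta(E).$$
Here $Y_\eta(E)$ is the mean of $\nu^{-1}\operatorname{avg}_E\omega_j$ over the active machines, using the $j$ with the smaller $Q_j(E)$.

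The term $Y_0(E)$ comes from the server's own data. Under the IID split it is the mean of $\nu^{-1}\operatorname{avg}_E\min\{\sigma,\eta_0\}$ over $\lfloor n/\nu\rfloor$ disjoint blocks of $\nu$ server samples. Under an arbitrary split we put $Y_0=0$, which causes an error of at most $\eta_0=\tau^2\delta$.

**Lemma 3.** *For a valid state, the following holds with high probability for all targets. There is a number $A_0$, independent of $E$, such that*
$$\hat A(E)+A_0\ge\operatorname{avg}_E\min\{F-F^*,\Lambda\delta/2\}-\zeta-o(\delta')\tag6$$
*for all admissible $E$. If $E_{\delta'}$ is admissible, then*
$$\hat A(E_{\delta'})+A_0\le\delta'+\zeta+o(\delta').\tag7$$
*If moreover $\delta'\ge\Lambda\varepsilon$, the server can compute a box $K'$ such that $(\delta',K')$ is valid.*

*Proof.* By Bernstein's inequality, the mean $Y$ of $J$ independent variables in $[0,B]$ satisfies
$$|Y-\mathbb EY|\le\tau\,\mathbb EY+CB\Lambda/(\tau J)$$
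with high probability. For $Y_\eta$ we have $B=C\eta H_\eta/\nu$, $J\ge m/C$ and $\nu\ge\tau^3\bar n/2$. For $Y_0$ we have $B=\eta_0/\nu$ and $J\ge n/(2\nu)$. In both cases the last term is at most $C\Lambda\tau\delta$.

Take a union bound over simplices, targets and layers. The server reuses its sample, so for $Y_0$ we also take a union bound over states. There are polynomially many states, because the box built below is determined by a grid simplex.

Put $\Gamma=\nu^{-1}\big(\mathbb E\min\{\sigma,\eta_0\}+\sum_\eta\mathbb E\omega_j\big)$. Lemma 2(b) gives $\Gamma\le G+C\Lambda\tau\delta$ on $E_{\delta'}$. Lemma 2(a) gives $\nu\Gamma\ge\mathbb EM(g_1,\dots,g_\nu)$ on $K\cap X$, where
$$M(t)=\min\Big\{\sum_it_i,\eta_0\Big\}+\big(\max_it_i-\eta_0\big)_+.$$
The function $M$ is nondecreasing, and for $t\ge0$
$$\sum_it_i-M(t)\le\Big(\sum_it_i-\max_it_i\Big)\frac{\sum_it_i}{\eta_0}\le\frac1{\eta_0}\sum_{i\ne i'}t_it_{i'}.$$
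Apply this with $t_i=\min\{1,\Lambda\delta/G(x)\}\,g_i(x)$. Since $\nu-1\le\tau^3\bar n$, we get $\Gamma\ge\min\{G,\Lambda\delta\}-\Lambda^2\tau\delta$. All errors together are at most $C\Lambda^2\tau\delta=o(\delta')$. Now (4) gives (6) and (7), with $A_0=F(c)-F^*+\langle\hat g-\nabla F(c),c\rangle$.

Suppose $\delta'\ge\Lambda\varepsilon$, so that $\zeta=o(\delta')$. Let $\hat E$ have the largest volume among admissible simplices with $\hat A\le\min\hat A+2\delta'$. By (6) and (7), $E_{\delta'}$ is a candidate, so $|\hat E|\ge|S(16\delta')|/C$. Also $\operatorname{avg}_{\hat E}\min\{F-F^*,\Lambda\delta/2\}\le4\delta'$, so $S(16\delta')$ contains three quarters of $\hat E$.

By Grünbaum's inequality, a halfspace through the centroid contains at least $1/e$ of the volume. By separation and continuity, $S(16\delta')$ therefore contains $\hat E$ shrunk by a constant factor about its centroid. The volume bound then forces $S(16\delta')$ to lie in a constant dilate of $\hat E$. Take for $K'$ a box comparable to $\hat E$, centered at its centroid and containing this dilate. The constants in this construction depend only on $d$, which fixes $C_0$. ∎

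**Algorithm 1 (distributed localization).**

1. Start with $\delta=2$ and $K=[-1,1]^d$.
2. Broadcast the state and collect the messages. Set $(\delta',K')\gets(\delta,K)$.
3. While $\delta'\ge2\Lambda\varepsilon$ and $\min\{Q_1(K'),Q_2(K')\}\le H_\eta/C_1$ for every layer of the target $\delta'/2$, halve $\delta'$ and recompute $K'$ by Lemma 3.
4. Set $(\delta,K)\gets(\delta',K')$. Stop if $\delta<2\Lambda\varepsilon$, and otherwise return to step 2.

Step 3 needs no communication. Since $E_{\delta'/2}\asymp S(\delta')\asymp K'$, a large constant $C_1$ ensures that $E_{\delta'/2}$ is admissible whenever the test is passed. So all states are valid.

### 2.3. The number of rounds

**Proposition 1.** *With high probability, Algorithm 1 stops after at most $\min\{\bar T,\ \bar c_s(q)d+O(\log d)\}$ rounds. If $q\ge1/2$, then $\bar c_s$ can be replaced by $c_s$.*

*Proof.* In this proof the constants in $O(\cdot)$ depend only on $s$ and $a$. Put
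$$v=\log_m(\delta/\varepsilon)\in\big(0,\tfrac1{2a}+o(1)\big],\qquad u_i=-\log_mr_i(S(\delta))\ge0.$$
In a round, let $v$ decrease by $\Delta$ and $u_i$ increase by $\Delta_i$. By (3), $0\le\Delta_i\le\Delta$.

**Progress in one round.** Every round except the last ends with a failed test. For some layer, both $Q_1(K')$ and $Q_2(K')$ then exceed $H_\eta/C_1$. Put $w=\log_m(\bar N\delta/\eta)$. Since $\tau=m^{-\Delta+o(1)}$ and $\eta_0\le\eta\le4$,
$$q+v-o(1)\le w\le1+2\Delta+o(1),\qquad\log_mH_\eta=w-5\Delta+o(1).$$
Only axes in $I=\{i:r_i(K)>h\}$ contribute to $Q_1$. They satisfy $q+v+su_i\le w+s\Delta+o(1)$.

The quantity $Q_2$ involves the singular values $\mathrm{sv}(W^{-1}W')$, where $W'$ is the matrix of $K'$. The Gelfand–Naimark theorem [18, Theorem III.4.5] states that $\log\mathrm{sv}(W')-\log\mathrm{sv}(W)$ is majorized by $\log\mathrm{sv}(W^{-1}W')$. Since $\min\{\cdot,\Delta/2\}$ is concave, $\log_mQ_2(K')\le\sum_i\min\{\Delta_i,\Delta/2\}+o(1)$. We obtain
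$$\min\Big\{\sum_{i\in I}\Delta_i,\ \sum_{i=1}^d\min\{\Delta_i,\Delta/2\}\Big\}\ge w-5\Delta-o(1).\tag8$$
In particular $\Delta\ge q/(d+11)$. This gives the bound $\bar T$ and lets us absorb $o(1)$ into $O(\Delta)$.

**Long and short rounds.** Call a round *long* if $\Delta\ge\gamma v$, where $\gamma=\gamma(s,a)>0$ is small. Each long round multiplies $v$ by at most $1-\gamma$ and starts from $v\ge q/(d+11)$. So there are $O(\log d)$ long rounds.

Interpolate $v$ and the $u_i$ linearly within each round. In a short round, $I$ is nonempty by (8). There is also $\bar w=w+O(\Delta)$ such that, throughout the round,
$$q+v+su_i\le\bar w\le1+v/10\qquad(i\in I).$$
For $q\ge1$ this is impossible, and the proof is complete. For $q<1$ it says that the axes in $I$ stay in the region
$$\Omega=\{(u,v):\ su+0.9v\le sU\}.$$
Moreover $\bar w\le4/3$, and both sums in (8) are at least $(1-O(\Delta))\bar w$. Over all rounds, the terms $O(\Delta)$ add up to $O(1)$.

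**The constant $\bar c_s$.** By the first sum in (8), the number of short rounds is at most
$$O(1)+\sum_i\int\mathbf 1_\Omega\frac{du_i}{q+v+su_i}.$$
Let $\bar u$ be the smaller of $U$ and the final value of $u_i$. Since $\Delta_i\le\Delta$, we have $v\ge\bar u-u_i$. The $i$-th integral is thus at most $\frac1{s-1}\ln\frac{q+s\bar u}{q+\bar u}\le\bar c_s(q)$.

**The constant $c_s$.** Let $1/2\le q<1$. Use $t=U-v/2$ as time, with primes denoting derivatives in $t$. Put
$$\kappa_0=\frac3{2\max\{s,3\}},\qquad\kappa=\kappa_0+t_+\le\frac34.$$
Combine the two sums in (8) with the nonnegative weights $1/\bar w-\kappa$ and $\kappa$. The number of short rounds is then at most $O(1)+\sum_iR(u_i)$, where
$$R(u)=\int\Big[\Big(\frac1{q+v+su}-\kappa\Big)\mathbf 1_\Omega\,u'+\kappa\min\{u',1\}\Big]dt.$$
The integrand is nonnegative. The integral starts at the first short round, where $0.9v\le sU$. It remains to prove $R(u)\le c_s(q)$.

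For $u\le U$ define
$$w_*=q+2U+(s-2)u,\qquad z=t-u,\qquad p=\frac1{w_*}-u,\qquad b=\frac2{(q+su)w_*}-1\ge0.$$
Let $\Phi(u)=\int_u^Up$ and $B(u)=\int_u^Ub$. We need two numerical facts:
$$p\ge1-U\ge\frac{s\kappa_0}{1.8}\ge\kappa_0,\qquad B(0)\le\kappa_0.\tag9$$
The first follows from $w_*\le1$ and $U\le1/(2s)$. For the second, $w_*\ge q+su$ gives $B(0)\le(1-q)(2-q)/(qs)\le3/(2s)$, which suffices for $s\ge3$. For $s=2$ we have $B(0)=\ln(1/q)-(1-q)/2<1/2$.

In $\Omega$ we have $q+v+su=w_*-2z\le2$. Therefore
$$\frac1{q+v+su}-\kappa\le\frac1{w_*}+z+bz_+-\kappa_0-t=p+bz_+-\kappa_0.$$
Since $\int t_+\,dt\le U^2/2$, it follows that
$$R(u)\le\frac{U^2}2+\int\big[(p+bz_+-\kappa_0)\mathbf 1_\Omega\,u'+\kappa_0\min\{u',1\}\big]dt.\tag{10}$$
If the path never meets $\Omega$, this integral is at most $\kappa_0sU/1.8\le\Phi(0)$.

Otherwise let $t^*$ be the last time in $\Omega$, and consider the potential
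$$\varphi=\Phi(u)-(\kappa_0-B(u))\,z_+.$$
Before $t^*$ we have $u\le U$. By (9), the integrand in (10) is then at most
$$(p+bz_+)u'-\kappa_0(-z')_+\le(p+bz_+)u'+(\kappa_0-B)(z_+)'=-\varphi'.$$
After $t^*$ the integral is at most $\kappa_0v(t^*)/2$.

At $t^*$ we have $\varphi\ge\kappa_0v/2$. Indeed, if $z\le0$, then $\varphi\ge s\kappa_0(U-u)/1.8\ge\kappa_0v/2$ by the definition of $\Omega$. If $z>0$, then $\varphi\ge\kappa_0(U-u-z)=\kappa_0v/2$.

The whole integral is therefore at most the initial value of $\varphi$, which is at most $\Phi(0)$. Hence $R(u)\le U^2/2+\Phi(0)=c_s(q)$. ∎

## 3. Application to the Stochastic Optimization Problem

We now prove the upper bounds of Theorems 1 and 2. After Algorithm 1 we have $\Lambda\varepsilon\le\delta<2\Lambda\varepsilon$. Run one more round. Under the IID split, activate all unused workers, of which there are at least $m/2-1$. Then $\mathbb E\zeta\le(\sqrt2+o(1))\varepsilon$ for both splits.

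Choose the target $\delta'\in[\varepsilon/(2\Lambda),\varepsilon/\Lambda)$. Now $Q_2\le r^{-d}$ is polylogarithmic in $N$, whereas $H_\eta\ge m^{q-o(1)}$. So all grid simplices in $K$ are admissible. Output the centroid $\hat x$ of a simplex $E$ minimizing $\hat A$. By (6) and (7),
$$\operatorname{avg}_E\min\{F-F^*,\Lambda\delta/2\}\le2\zeta+o(\varepsilon).$$
We have $F\ge F(\hat x)$ on a halfspace through $\hat x$, and hence on at least $1/e$ of $E$. Since $\zeta=o(\Lambda\delta)$, it follows that $F(\hat x)-F^*\le2e\zeta+o(\varepsilon)$.

If a step fails or the bound on rounds is exceeded, output any point of $X$. These events contribute $O(1/N)$ to the expected error. Thus, for large $N$,
$$\mathbb EF(\hat x)-F^*\le(2\sqrt2\,e+o(1))\,\varepsilon\le8/\sqrt N.\qquad∎$$

## 4. Lower Bounds for Arbitrary Protocols

### 4.1. The hard distribution

Let $0<q<1$ and $T\le c_s(q)(d-s)$. Constants may now depend on $T$ and on the number $\alpha$ chosen below. For $0\le j\le T$ put
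$$w_j=\Big(1-\frac{s-2}d\Big)^{T-j},\qquad h_0=1,\qquad h_j=h_{j-1}m^{-w_j/d}\quad(j\ge1).$$
Then $h_T=m^{-\bar u}$ with $\bar u=\frac1d\sum_{j\ge1}w_j$. We claim that $\bar u<U$. For $s=2$ this is $T/d<c_2(q)$. For $s\ge3$ it follows from
$$1-(s-2)\bar u=\Big(1-\frac{s-2}d\Big)^T>e^{-(s-2)c_s(q)}=1-(s-2)U.$$
Set $\alpha=s(U-\bar u)/4$ and $p_j=m^{w_j-2\alpha}/\bar N$. The number $\lambda=p_jh_j^{s-2}$ does not depend on $j$, and
$$\lambda h_T^2=m^{2\alpha+o(1)}\varepsilon.\tag{11}$$

Take a smooth cutoff $\chi$, supported in $(-1,1)^d$ and equal to $1$ on $[-\frac12,\frac12]^d$. Put $\beta_\theta(y)=\chi(y)\langle\theta,y\rangle$. Let $\psi$ be a smooth convex function that equals $\|x\|^2/2$ on $[-2,2]^d$ and has bounded derivatives of orders $1,\dots,s$. Choose $A\ge4\sqrt d$ with $\|\nabla^2\beta_\theta\|\le A-1$ for all $\theta\in[-1,1]^d$, and put $A'=(T+1)A$.

With probability $p_j$ a sample has *type $j$* and equals
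$$f(x)=\mu h_j^{s-2}\Big[A\psi(x)-\sum_{z\in2h_j\mathbb Z^d\cap[-1,1]^d}h_j^2\,\beta_{e_z}\Big(\frac{x-z}{h_j}\Big)\Big],\qquad e_z\in\{\pm1\}^d.\tag{12}$$
Otherwise the sample is zero. The bumps have disjoint supports, so for a small constant $\mu>0$ all these losses belong to the class.

We hide a random path $z_0=0,z_1,\dots,z_{T+1}$ in the signs. Put $\ell=\lceil1/\alpha\rceil$ and $\vartheta=1/(4d\ell)$, and write $z_{j+1}=z_j+h_j\theta_j/A'$.

- For $j<T$, the point $z_{j+1}$ is uniform among the points of $2h_{j+1}\mathbb Z^d$ with $\|\theta_j\|_\infty\le\vartheta$. There are at least $m^{w_{j+1}}/C$ of them.
- The last step is $\theta_T=\pm(\vartheta,0,\dots,0)$, with a uniform sign.

Given the path and the types, all signs are independent. A sample of type $j$ has $\mathbb Ee_{z_j}=\theta_j$, and its other signs are fair. Thus
$$F(x)=\mu\lambda\Big[A'\psi(x)-\sum_{j=0}^Th_j^2\,\beta_{\theta_j}\Big(\frac{x-z_j}{h_j}\Big)\Big].$$
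Near $z_{T+1}$ all cutoffs equal $1$, and $A'z_{T+1}=\sum_jh_j\theta_j$. So $x^*=z_{T+1}$ is the global minimizer, and $\|x^*\|\le1/2$. The function $F$ is $\mu\lambda$-strongly convex on $[-2,2]^d$.

### 4.2. One round reveals one step

Condition on the coins of the protocol and on the types of all samples. Both are independent of the path $\theta$. Since $\bar np_j\le m^{-2\alpha}$, the following hold with probability $1-o(1)$, and we assume them:

- the server has only zero losses;
- every machine has at most $\ell$ nonzero losses;
- at most $m^{w_j-3\alpha/2}$ machines hold a sample of type $j$.

Let messages have at most $m^\alpha$ bits, and let $\Pi_j$ be the list of messages in rounds $1,\dots,j$. Let $P_j$ be the joint law of path and data in which only the types below $j$ are biased. The true law is $P_{T+1}$.

**Lemma 4.** *For $0\le j\le T$, the laws of $(\theta,\Pi_j)$ under $P_j$ and $P_{j+1}$ have total variation distance $o(1)$, uniformly over protocols.*

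*Proof.* The case $j=0$ is trivial. Let $j\ge1$ and assume the claim for $j-1$.

Let $\xi_k$ be the signs held by machine $k$, and let $\mathbb U$ denote the uniform law and expectation under it. Given $\theta$, under each $P_i$ the $\xi_k$ are independent, with densities in $[1/2,3/2]$ relative to $\mathbb U$.

The set of inputs producing a transcript $\Pi_j$ is a product $\prod_kR_k^j$. Here $R_k^j$ consists of the values of $\xi_k$ consistent with the messages of machine $k$. It depends only on $\Pi_{j-1}$ and the $j$-th message of that machine.

Let $D_k\in[1/2,3/2]$ be the density factor that biases the type-$j$ signs of machine $k$. Put
$$b_k=\mathbb E_{P_j}[D_k-1\mid\theta,\ \xi_k\in R_k^j].$$
Both $D_k$ and $2-D_k$ are densities. So $Z^\pm=\prod_k(1\pm b_k)$ both have mean $1$ under $P_j$, and $Z^+$ is the likelihood ratio in question.

It suffices to show that $\sum_kb_k^2\to0$ in $P_j$-probability. Indeed, then $Z^+Z^-=\prod_k(1-b_k^2)\to1$ in probability, and
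$$\mathbb E\big(\sqrt{Z^+}-\sqrt{Z^-}\big)^2=2-2\,\mathbb E\sqrt{Z^+Z^-}\to0.$$
Hence $Z^+\to1$ in probability. As $Z^+$ has mean $1$, it also converges in $L^1$.

For a nonempty set $J$ of coordinates of the type-$j$ samples of machine $k$, let $\chi_{J,z}$ be the product of their signs at the center $z$. Let $\chi'$ range over all products of that machine's type-$i$ signs at $z_i$, for $i<j$. There are at most $C$ pairs $(J,\chi')$. Expanding the densities gives
$$b_k^2\le C\,Y_k(z_j),\qquad Y_k(z):=\sum_{J,\chi'}\mathbb U[\chi_{J,z}\chi'\mid R_k^j]^2.$$
For fixed $J$ and $\chi'$, the variables $\chi_{J,z}\chi'$ are independent fair signs as $z$ varies. For such signs and any event $R$, Chang's inequality [19] bounds the sum of their squared conditional means by $2\ln(1/\mathbb U(R))$. Therefore
$$\sum_zY_k(z)\le C\ln\big(1/\mathbb U(R_k^j)\big).$$
When the other machines' data are fixed, the sets $R_k^j$ partition the values of $\xi_k$ into at most $2^{Cm^\alpha}$ parts. Since the densities are bounded, the right side has mean at most $Cm^\alpha$ under each $P_i$.

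Define $\Psi=\sum_k\mathbb U[Y_k(z_j)\mid\xi_k\in R_k^{j-1}]$, where the sum is over machines holding type $j$. This is a function of $(\theta,\Pi_{j-1})$. Under $P_{j-1}$, the point $z_j$ is uniform over at least $m^{w_j}/C$ values, given $z_0,\dots,z_{j-1}$ and all the data. Using the density bounds again,
$$\mathbb E_{P_{j-1}}\Psi\le C\,m^{-w_j}\cdot m^{w_j-3\alpha/2}\cdot m^\alpha\to0.$$
By the induction hypothesis, $\Psi\to0$ in $P_j$-probability as well. Finally, $\mathbb E_{P_j}[\sum_kb_k^2\mid\theta,\Pi_{j-1}]\le C\Psi$, and the conditional Markov inequality finishes the proof. ∎

### 4.3. Proofs of the lower bounds

**IID split.** Only $a>1/2$ needs proof. Under $P_T$, the sign of $\theta_T$ is independent of $(z_0,\dots,z_T,\Pi_T)$. The two corresponding minimizers are $2\vartheta h_T/A'$ apart. By Lemma 4, with probability at least $1/2-o(1)$ the output is at distance at least $h_T/C$ from $x^*$. By strong convexity and (11), the expected error is at least $\lambda h_T^2/C\ge m^\alpha\varepsilon$. Some fixed path attains this average. This completes Theorem 1.

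**Arbitrary split, $a>1/2$.** Draw each $f_k$ independently from the distribution above, with $\bar N=m$, and let $\hat F$ be their average. Then
$$\mathbb E\|\nabla\hat F(x^*)\|^2\le\frac Cm\sum_jp_jh_j^{2(s-2)}\le\frac{C\lambda}m.$$
With probability $1-o(1)$, the losses of type $T$ make $\hat F$ strongly convex on $[-2,2]^d$ with modulus $\lambda/C$. By (11), $m\lambda h_T^2\to\infty$. Hence the minimizer of $\hat F$ is within $o(h_T)$ of $x^*$ with probability $1-o(1)$, and the preceding argument applies to $\hat F$.

**Arbitrary split, $a<1/2$.** We use the following theorem of Nisan and Wigderson [15]. Two players hold maps $\pi_0,\pi_1:[M]\to[M]$. Set $i_0=1$ and $i_{j+1}=\pi_{j\bmod2}(i_j)$. For fixed $k$, a randomized protocol with fewer than $k$ messages that finds $i_k$ with probability $2/3$ uses $\Omega(M)$ bits.

Fix any $T$ and a small $\alpha>0$. Put $k=2T+1$, $A'=kA$, $M=\lceil m^{2\alpha}\rceil$ and $h_j=(CM^{1/d})^{-j}$. Choose $M^{-1/d}$-separated grid points $\theta^1,\dots,\theta^M\in[-1,1]^d$. Build a tree whose root is $0$ and has index $1$. A node $z$ of level $j$ has the children $z+h_j\theta^i/A'$, with index $i$. For large $C$, the nodes of level $j$ are $2h_j$-separated in the maximum norm.

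For each level $j<k$ form the bracket in (12), summing over the nodes of that level and using $e_z=\theta^{\pi_{j\bmod2}(i)}$ at a node of index $i$. One worker holds the sum over even levels and another holds the sum over odd levels, both multiplied by $h_k^{s-2}/C$. All other machines hold zero.

As before, the minimizer is a node of level $k$, and its index is $i_k$. Any point with error below $h_k^s/(Cm)=m^{-1-O(\alpha)}$ identifies this node. Since $\varepsilon=m^{-1/(2a)+o(1)}$ and $1/(2a)>1$, this threshold exceeds $3m^\alpha\varepsilon$ for small $\alpha$.

A $T$-round protocol with $m^\alpha$-bit messages and expected error at most $m^\alpha\varepsilon$ would therefore find $i_k$ with probability $2/3$, using $2T$ messages and $O(m^\alpha)=o(M)$ bits. This is a contradiction, and Theorem 2 follows. ∎

## 5. Conclusion

In fixed dimension, the statistical accuracy can be reached from IID data in a number of rounds that does not grow with the sample size, even with one sample per worker. For every order of smoothness, Theorem 1 determines this number up to an additive $O(\log d)$. With Lipschitz Hessians it is $O(\log d)$ up to $m=\sqrt N$, and its leading term then rises to $d\ln\frac65$ at $m=N$.

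Theorem 2 measures the value of statistical similarity. Below $m=\sqrt N$ it makes the difference between a bounded and an unbounded number of rounds. Above that threshold it affects only the coefficient of $d$. For arbitrary splits, we determined this coefficient only within a factor of two when $1/2<a<1$, and the case $a=1/2$ remains open.

## References

1. Y. Sokolov, M. Mashtaler, A. Gasnikov, M. Takáč, D. Kamzolov, A. Agafonov. Application of optimal inexact second-order acceleration to distributed stochastic optimization under statistical similarity. arXiv:2609.21878, 2026.
2. A. Agafonov, P. Dvurechensky, G. Scutari, A. Gasnikov, D. Kamzolov, A. Lukashevich, A. Daneshmand. An accelerated second-order method for distributed stochastic optimization. arXiv:2103.14392, 2021.
3. J. Lee, Q. Lin, T. Ma, T. Yang. Distributed stochastic variance reduced gradient methods and a lower bound for communication complexity. arXiv:1507.07595, 2015.
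4. A. Nemirovski, D. Yudin. *Problem Complexity and Method Efficiency in Optimization*. Wiley, 1983.
5. Y. Arjevani, O. Shamir. Communication complexity of distributed convex learning and optimization. arXiv:1506.01900, 2015.
6. B. Woodworth, B. Bullins, O. Shamir, N. Srebro. The min-max complexity of distributed stochastic convex optimization with intermittent communication. arXiv:2102.01583, 2021.
7. S. Salehkaleybar, A. Sharifnassab, S. J. Golestani. One-shot federated learning: theoretical limits and algorithms to achieve them. arXiv:1905.04634, 2019.
8. A. Sharifnassab, S. Salehkaleybar, S. J. Golestani. Order optimal bounds for one-shot federated learning over non-convex loss functions. arXiv:2108.08677, 2021.
9. A. Nemirovski. On parallel complexity of nonsmooth convex optimization. *J. Complexity*, 1994.
10. R. Johnson, T. Zhang. Accelerating stochastic gradient descent using predictive variance reduction. NeurIPS, 2013.
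11. R. Dudley. Metric entropy of some classes of sets with differentiable boundaries. *J. Approx. Theory*, 1974.
12. S. Arya, G. da Fonseca, D. Mount. On the combinatorial complexity of approximating polytopes. *Discrete Comput. Geom.*, 2017.
13. S. Bubeck, R. Eldan. The entropic barrier: a simple and optimal universal self-concordant barrier. arXiv:1412.1587, 2014.
14. O. Shamir. Fundamental limits of online and distributed algorithms for statistical learning and estimation. NeurIPS, 2014.
15. N. Nisan, A. Wigderson. Rounds in communication complexity revisited. *SIAM J. Comput.*, 1993.
16. Z. Bar-Yossef, T. S. Jayram, R. Kumar, D. Sivakumar. An information statistics approach to data stream and communication complexity. *J. Comput. Syst. Sci.*, 2004.
17. Y. Nesterov, A. Nemirovskii. *Interior-Point Polynomial Algorithms in Convex Programming*. SIAM, 1994.
18. R. Bhatia. *Matrix Analysis*. Springer, 1997.
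19. R. Impagliazzo, C. Moore, A. Russell. An entropic proof of Chang's inequality. *SIAM J. Discrete Math.*, 2014.
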